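# Transformers Provably Learn $K$-Mixture of Linear Classification via Simultaneous Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture of linear classification tests whether attention can learn which tokens belong together: a group token determines which of several signed tokens carries the label. Yang, Wang, Lee and Liang (2025) proved that a two-headed transformer learns this task for two groups and three tokens, using a three-stage algorithm that freezes layers and filters samples. They left three or more groups open. We prove convergence for every number of groups $K$ and every sequence length $L$, with all weights trained simultaneously on all samples. For $L=3$, plain gradient flow from a small initialization scale $\omega$ succeeds, and the loss leaves its plateau at time $(90+o(1))(K-1)\log(1/\omega)/\log\log(1/\omega)$. For $L\ge4$, a unit bias and a smaller constant learning rate for the attention give loss $\epsilon$ in time $K\,\mathrm{poly}(L,\log K)/\epsilon$. Both convergence results extend to finite width.

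## 1 Introduction

Much of the power of transformers comes from tying one word to another. Take the prompt "The food was tasty and the waiter was rude. How was the service?" It contains two opinions, and a model must know that "service" goes with "rude".

Yang et al. (2025) isolated this ability in the mixture of linear classification task. Their main theorem gives loss $\epsilon$ in time $O(\log(1/\omega)+1/\epsilon)$ for an infinite-width transformer. It requires two groups and three tokens. It also replaces ordinary training by three stages, the second of which trains only the attention and uses only the hard samples. Their experiments suggest that neither the stages nor the restriction to two groups is needed. This raises the following question:

> *Does a transformer learn an arbitrary number of mixtures when all its weights are trained together?*

**Our contributions.** We answer affirmatively, for the same data model and architecture.

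1. For three tokens and every $K\ge2$, plain gradient flow drives the loss to zero. The admissible initialization scale does not depend on $K$.
2. We find the length of the loss plateau, including its leading constant. Even for $K=2$, it is shorter than the earlier bound by a factor $\log\log(1/\omega)$.
3. For every $K\ge2$ and $L\ge4$, simultaneous training with a smaller attention learning rate converges in polynomial time.
4. The convergence bounds hold for all time at finite width.

### 1.1 Related Work

**Mixture of linear classification.** The closest work is Yang et al. (2025). From it we take the closed system of Gram matrices, the symmetries between groups and heads, and the observation that an inactive ReLU aligns the neurons with the group signals. The Grönwall comparison with finite width also originates there. Li et al. (2025) treat $K$ mixtures with a different model, consisting of $\Omega(K\log K)$ routed experts with merged key-query matrices. They obtain an $O(\log(1/\epsilon))$ iteration bound, again with three training stages.

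**Training dynamics of transformers.** Simultaneous training has been analyzed for other tasks, including word co-occurrence (Yang et al., 2024) and sparse token selection (Wang et al., 2024).

**Proof techniques.** Our last stage adapts the normalized-margin argument of Lyu & Li (2020). We also use the balancedness of factorized models (Du et al., 2018) and the view of small initialization as a power method (Stöger & Soltanolkotabi, 2021). Separated learning rates were used for shallow networks by Marion & Berthier (2023).

## 2 Settings

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm. Constants denoted by $C$ or hidden in $O,\Theta$ depend at most on the bias $b$.

### 2.1 Data Distribution

**Definition 2.1** (Yang et al., 2025)**.** Fix orthonormal group signals $c_1,\dots,c_K$ and classification signals $v_1,\dots,v_K$. Draw $k\in[K]$ and signs $y,s_1,\dots,s_{L-2}$ uniformly and independently. Then draw $k_1,\dots,k_{L-2}$ uniformly and independently from $[K]\setminus\{k\}$. The label is $y$ and, up to the order of tokens,
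$$X=(c_k,\;yv_k,\;s_1v_{k_1},\dots,s_{L-2}v_{k_{L-2}}).$$

For $L=3$, a sample is *consistent* if $s_1=y$ and *conflicting* otherwise. Directions orthogonal to the signals play no role, so we work in $\mathbb R^{2K}$.

### 2.2 Transformer Architecture and Loss Function

Let $A_\pm=W_{K\pm}^\top W_{Q\pm}$ with $W_{K\pm},W_{Q\pm}\in\mathbb R^{m\times2K}$, and let $\sigma$ be the ReLU. The model is
$$H_\pm(X)=\sum_{l=1}^Lw_\pm^\top X\,\mathrm{softmax}(X^\top A_\pm x_l),\qquad f(X)=\sigma(H_+(X)+b)-\sigma(H_-(X)+b).\tag{1}$$
The loss is $\mathcal L=\mathbb E\,\ell(yf(X))$ with $\ell(q)=\log(1+e^{-q})$. We put $g=-\ell'$, $W_\pm=[W_{K\pm},W_{Q\pm}]$ and $M_\pm=W_\pm^\top W_\pm$.

## 3 Training Algorithm

**Algorithm 1** (Simultaneous training)**.** Start from $w_\pm=0$, with independent $\mathcal N(0,\omega^2/m)$ entries in $W_\pm$. For all $t\ge0$, run
$$\dot w_\pm=-\nabla_{w_\pm}\mathcal L,\qquad \dot W_\pm=-\eta\nabla_{W_\pm}\mathcal L.$$

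Plain gradient flow is the case $\eta=1$. Solutions are absolutely continuous, and the derivative of a ReLU at its kink may take any value in $[0,1]$.

As in Yang et al. (2025, Lemma C.1), the *infinite-width transformer* starts from the limiting Gram matrices $M_\pm(0)=\omega^2I$.

## 4 Main Results

**Condition 1.** Let $K\ge2$. For a small constant $\omega_0$ and a large constant $C_0$, one of the following holds:

- **(a)** $L=3$, $\eta=1$, $b>0$ is fixed, and $\omega\le\omega_0$.
- **(b)** $L\ge4$, $b=1$, $\omega\le1$, and $\eta\le\big(\omega/(L\log 2K)\big)^{C_0}$.

We measure how well the attention distinguishes a matching pair of signals from a non-matching pair by
$$\gamma=\frac2{L^2}\Big[(L-1)\,c_1^\top A_+(v_1-v_2)-(v_1-v_2)^\top A_+c_1\Big].\tag{2}$$

**Theorem 4.1** (Main theorem)**.** *Under Condition 1, Algorithm 1 has a unique solution at infinite width. It satisfies $w_\pm=\beta\sum_kc_k\pm\alpha\sum_kv_k$ for scalars $\alpha(t),\beta(t)$. From some time $T_2$ on, every sample has $yf(X)\ge1$.*

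*In case (a),*
$$T_2=\Theta\Big(\frac{K\log(1/\omega)}{\log\log(1/\omega)}\Big),\qquad \mathcal L(t)\le\frac{CK}{t-T_2}\quad(t>T_2).$$
*At time $T_2$ we have $\alpha,\beta=\Theta(\log\log(1/\omega))$. At that time, on the sample $(c_k,v_k,-v_j)$, the positive head gives the key $c_k$ more attention than the negative head does. The difference is $\Theta(1)$ for the query $v_k$ and $\Theta(1/K)$ for the query $-v_j$.*

*In case (b),*
$$\mathcal L(t)\le\frac{CKL\,(L+\log(1/\eta))}{\omega\sqrt\eta\;t}\quad(t>0).$$
*At time $T_2$ we have $\beta,\gamma>0$, and $yf(X)=\beta\gamma+O(1)=\Theta(L\log2K)$ for every sample.*

Thus the margin on hard samples is a product of two learned quantities: the alignment $\beta$ with the group signals and the correspondence $\gamma$. In case (b), taking $\omega=1$ and the largest allowed $\eta$ gives loss $\epsilon$ in time $K(L\log2K)^{O(1)}/\epsilon$.

**Theorem 4.2** (Sharp transition)**.** *In case (a), at infinite width, let*
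$$T_*=90(K-1)\frac{\log(1/\omega)}{\log\log(1/\omega)}.$$
*As $\omega\to0$, uniformly in $K$, the loss $\mathcal L(cT_*)$ tends to $\frac12\log2$ for fixed $0<c<1$, and to $0$ for fixed $c>1$.*

**Theorem 4.3** (Finite width)**.** *Assume Condition 1 and let $\delta\in(0,1)$. Suppose $m\ge\omega^{-C}e^{C\log^42K}\log(2/\delta)$ in case (a), or $m\ge K^3\eta^{-CL^4}\log(2/\delta)$ in case (b). With probability at least $1-\delta$, the loss bounds of Theorem 4.1 hold, with an extra factor $\log^22K$ in case (a).*

## 5 Proof Outline

This section treats case (a), although Lemmas 5.1 and 5.4 hold in both cases. The stages below are parts of one trajectory. All lemmas are proved in the appendices.

Call $H_y$ the *correct head* of a sample and $H_{-y}$ its *wrong head*. Let $\mathcal U$ be the open set of weights for which $H_y(X)+b>0$ on every sample. Let $D$ be the reflection that fixes each $c_k$ and negates each $v_k$. A matrix is *invariant* if permuting the groups leaves it unchanged.

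**Lemma 5.1** (Symmetry)**.** *While it remains in $\mathcal U$, the infinite-width flow is unique, $w_\pm$ has the form in Theorem 4.1, $M_\pm$ is invariant, and $A_-=DA_+D$.*

We now drop the subscript $+$. A prime denotes differentiation in the rescaled time $\tau=t/(2K)$.

An invariant $K\times K$ block has the form $a_0\mathbf 1\mathbf 1^\top/K+a_1\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/K$. Collecting the coefficients identifies an invariant $4K\times4K$ matrix with an $8\times8$ matrix having two diagonal blocks. This identification preserves products, transposes and operator norms.

Order each block as (key $c$, key $v$, query $c$, query $v$). Let $\xi=(1,0,0,1)/\sqrt2$ in the block belonging to $\Pi$. In the $8\times8$ representation, define
$$r=\xi^\top M\xi,\qquad \kappa=\sqrt{(\operatorname{tr}M-r)/r}.$$

### 5.1 Stage 1: Neurons Grow and Attention Selects a Direction

The consistent samples make the neurons grow logarithmically. Meanwhile the attention weights remain tiny but turn toward $\xi$.

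**Lemma 5.2.** *For each small $\iota>0$ there is $\tau_1$ such that the following holds for all small $\omega$, uniformly in $K$. On $[0,\tau_1]$, all correct preactivations are at least $b/2$. At $\tau_1$,*
$$\beta=\tfrac15\log\tau_1+O(1)\ge2/\iota,\qquad\alpha=2\beta+O(1),\qquad\kappa\le\iota,\qquad\log r=2\log\omega+O(\tau_1^2).$$

### 5.2 Stage 2: Attention Learns the Correspondence

**Lemma 5.3.** *Let $\tau_2$ be the first time that $r=\iota$, and let $\tau_*=T_*/(2K)$. If $\iota$ is small and $\omega$ is small in terms of $\iota$, then $\tau_2=(1+O(\iota))\tau_*$, and $r\le\omega^\iota$ for $\tau\le(1-C\iota)\tau_*$. On $[\tau_1,\tau_2]$, all correct preactivations are at least $1$, and*
$$\beta=(\tfrac15+O(\iota))\log\tau,\qquad\alpha=(2+O(\iota))\beta,\qquad M=r(\xi\xi^\top+O(\iota)).$$
*The consistent and conflicting margins are $q_1=(5+O(\iota))\beta$ and $q_2=(\frac29+O(\iota))\beta r$.*

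In particular, for $j\ne k$,
$$c_k^\top Av_k=(1+O(\iota))\frac{(K-1)r}{2K},\qquad c_k^\top Av_j=-(1+O(\iota))\frac r{2K}.\tag{3}$$
These scores are nearly opposite only when $K=2$. This explains why Yang et al. (2025) observed their near-symmetry property to fail for $K\ge3$.

### 5.3 Stage 3: Convergence

The next lemma holds at any width and needs no control of the attention.

**Lemma 5.4.** *Suppose $\ell(yf(X))\le\mathcal L/\pi$ for every sample and all $t\ge T$, where $\pi>0$ is fixed. Put*
$$h=\log\frac{\pi}{2e^b\mathcal L},\qquad R=\|(w_+,w_-)\|,\qquad B=R(T)/h(T).$$
*If $h(T)\ge1$, then for all $t>T$,*
$$yf(X)\ge h+b,\quad R\le2Bh,\quad\mathcal L(t)\le\frac{16B^2}{t-T},\quad\int_T^t\mathcal L\le16B^2h(t).$$

Positive margins keep the flow in $\mathcal U$. The choice $\pi=(2K)^{1-L}$ is always valid. For the symmetric flow with $L=3$, so is $\pi=1/2$.

*Proof of Theorems 4.1(a) and 4.2.* Fix a small $\iota$ and let $T_2=2K\tau_2$. At $T_2$, both margins are $\Theta(\beta)$ and $R=\Theta(\sqrt K\beta)$. Lemma 5.4 with $\pi=1/2$ therefore applies with $B^2=O(K)$. For a classification query, the scores of the two heads differ only in the sign of the score of $c_k$. Hence (3) gives the attention differences.

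For Theorem 4.2, choose $\iota$ small in terms of $c$. If $c<1$, Lemma 5.3 gives $q_1\to\infty$ and $q_2\to0$ at time $cT_*$. If $c>1$, then $\mathcal L(cT_*)\le\mathcal L(2K\tau_2)\to0$. ∎

## 6 General Sequence Length

For longer sequences we use a different mechanism. The rare samples whose signs all agree give $\beta$ a small positive value. Then $\beta$ and $\gamma$ amplify each other exponentially, so even a starting value of $e^{-O(L)}$ costs only polynomial time.

Put $N=L-1$, $\bar g=\mathbb E\,g(yf(X))$, and
$$\nu=\Big(\frac{8K(N^2+1)}{(K-1)L^4}\,\eta\omega^2\Big)^{1/2}=\Theta\Big(\frac{\omega\sqrt\eta}L\Big),\qquad Y_*=\Big(\frac{500L\log2K}\nu\Big)^{1/2}.$$

**Lemma 6.1.** *In case (b), there is a finite $\tau_2$ with $\nu\int_0^{\tau_2}\bar g\,d\tau=O(L+\log(1/\eta))$ such that:*

- *On $[0,\tau_2]$, correct preactivations are at least $1/(3L)$, margins are at least $-4$, $\|A\|\le\omega^2$, and $|\alpha|,|\beta|\le Y_*$.*
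- *At $\tau_2$, both $\beta$ and $\gamma/\nu$ lie in $[Y_*/9,Y_*]$, and $|yf(X)-\beta\gamma|\le4$ for every sample.*

*Proof of Theorem 4.1(b).* At $T_2=2K\tau_2$, all margins exceed $6L\log2K-4$. Lemma 5.4 with $\pi=(2K)^{1-L}$ applies with $h(T_2)\ge4L\log2K$ and $B^2=O(K/\nu)$. Before $T_2$, the lower bound on the margins gives $\mathcal L\le C\bar g$. Since the loss is nonincreasing, for every $t$,
$$t\mathcal L(t)\le\int_0^{T_2}\mathcal L+16B^2=O\big(K(L+\log(1/\eta))/\nu\big).\qquad∎$$

## 7 Discussion

Simultaneous training learns the mixture task for all $K$ and $L$. For $L\ge4$ our proof needs $b=1$ and a smaller attention learning rate, and equal rates remain open. Our width bounds are not polynomial in $K$ and $L$ jointly. Finally, we describe the attention pattern at time $T_2$, but do not identify its limit as $t\to\infty$.

## A Gradient Flow and Symmetry

### A.1 Existence and Uniqueness

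In the coordinates $\vartheta=(w_\pm,\eta^{-1/2}W_\pm)$, Algorithm 1 is an ordinary gradient flow. Its admissible velocities form an upper semicontinuous map with nonempty compact convex values. Such an inclusion has local solutions (Aubin & Cellina, 1984, Chapter 2).

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\dot{\mathcal L}=-\|\dot\vartheta\|^2$ for every choice at the kinks, and solutions exist for all time.

On $\mathcal U$, the loss of a sample is a maximum of two smooth functions:
$$\ell(yf)=\max\{\ell(H_y+b),\ \ell(H_y-H_{-y})\}.$$
Suppose that on a ball in $\mathcal U$ both Hessians are bounded below by $-\mathsf Q_X$, for a quadratic form $\mathsf Q_X$. Adding $\mathsf Q_X/2$ makes the maximum convex. By monotonicity of subgradients, the difference $\Delta$ of two solutions in that ball satisfies
$$\tfrac12\tfrac{d}{dt}\|\Delta\|^2\le\mathbb E\,\mathsf Q_X[\Delta].\tag{4}$$

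*Proof of Lemma 5.1.* Uniqueness follows from (4). Multiplying $W_\pm$ on the left by an isometry does not affect $(w_\pm,M_\pm)$, so take $W_\pm(0)=\omega I_{4K}$.

For a permutation $T$ of the groups, put $\widehat T=\operatorname{diag}(T,T)$. The map $(w_\pm,W_\pm)\mapsto(Tw_\pm,\widehat TW_\pm\widehat T^\top)$ is an isometry preserving the loss and the initial point. So is the map with $T=D$, followed by exchanging the heads. By uniqueness, these maps fix the solution. ∎

### A.2 The Reduced System

By symmetry we may condition on $y=1$, and we do so through Appendix E, except in Appendix D. The wrong head then outputs $H(DX)$. Let $\theta_X$ be its ReLU derivative, $q_X$ the margin, and $g_X=g(q_X)$. Averaging over the symmetries, we may take $\theta_X$ invariant.

Write $H(X)=\beta\psi_X(A)+\alpha\chi_X(A)$. Then $H(DX)=\beta\psi_X(DAD)-\alpha\chi_X(DAD)$, and
$$\alpha'=\mathbb E\,g_X\big(\chi_X(A)+\theta_X\chi_X(DAD)\big),\qquad\beta'=\mathbb E\,g_X\big(\psi_X(A)-\theta_X\psi_X(DAD)\big).\tag{5}$$
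Also $W'=\eta W\widehat\Gamma$, where
$$\widehat\Gamma=\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix},\qquad\Gamma=K\,\mathbb E\,g_X\big(\nabla_AH(X)-\theta_X\nabla_AH(DX)\big).$$
Thus $M=\omega^2\Phi\Phi^\top$, where $\Phi'=\eta\widehat\Gamma\Phi$ and $\Phi(0)=I$.

The matrix $\widehat\Gamma$ anticommutes with $I_\pm=\operatorname{diag}(I,-I)$. Therefore $\Phi^\top I_\pm\Phi=I_\pm$, and so $MI_\pm M=\omega^4I_\pm$. For $P=W_K^\top W_K$ and $Q=W_Q^\top W_Q$, we obtain
$$A'=\eta(P\Gamma+\Gamma Q),\qquad P^2=\omega^4I+AA^\top,\qquad Q^2=\omega^4I+A^\top A.\tag{6}$$

### A.3 Expanding the Attention

Let $z_X$ be the sum of the classification tokens, and let $S=1+s_1+\dots+s_{L-2}$. With $p_l$ the attention vector of query $l$,
$$\nabla_AH=\sum_{l,i}p_{li}\,(w^\top x_i-w^\top Xp_l)\,x_ix_l^\top.$$
We have $\psi_X(0)=1$ and $\chi_X(0)=S$. Both functions and their first two derivatives are bounded by $L^{O(1)}$. Define
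$$\Psi_X(A)=\psi_X(A)-\psi_X(DAD),\qquad\Xi_X(A)=\chi_X(A)+\chi_X(DAD),$$
so that $H(X)-H(DX)=\beta\Psi_X+\alpha\Xi_X$. The gradient formula gives
$$G_X:=\nabla\Psi_X(0)=\tfrac2{L^2}\big(Nc_kz_X^\top-z_Xc_k^\top\big).$$
For invariant $A$ we have $\langle G_X,A\rangle=\gamma+\tilde\gamma S$, where $\tilde\gamma=\frac2{L^2}(Nc_1^\top Av_2-v_2^\top Ac_1)$.

Call $A^o=(A-DAD)/2$ the odd part of $A$. Both $\gamma$ and $\tilde\gamma$ are linear in $A^o$ and are $O(\|A^o\|)$. Taylor's theorem on the segment from $DAD$ to $A$ gives, up to factors $L^{O(1)}$,
$$\begin{aligned}|\Psi_X-\gamma-\tilde\gamma S|&\lesssim\|A\|\|A^o\|,&\quad|\Xi_X-2S|&\lesssim\|A\|,\\ \|\nabla\Psi_X-G_X\|&\lesssim\|A\|,&\|(\nabla\Xi_X)^o\|&\lesssim\|A^o\|.\end{aligned}\tag{7}$$
The last bound uses $(\nabla\Xi_X)^o=(\nabla\chi_X(A)-\nabla\chi_X(DAD))^o$.

Averaging cancels the factor $K$ in $\Gamma$. Let $\Pi_X$ project onto the signals present in $X$, and let $a_X\ge0$ be invariant. Then
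$$\mathbb E[a_X\Pi_X]\preceq\tfrac LK\,\mathbb E[a_X]\,I.\tag{8}$$
By Cauchy–Schwarz, $\|K\,\mathbb E[a_XB_X]\|\le L\,\mathbb E[a_X]$ whenever $B_X=\Pi_XB_X\Pi_X$ and $\|B_X\|\le1$. We use this in every estimate of $\Gamma$.

## B Stage 1

Here $L=3$ and $\eta=1$. Index the consistent samples by $1$ and the conflicting samples by $2$.

On a conflicting sample, $S=0$, $z_X=v_k-v_j$, and
$$\nabla\Xi_X(0)=\tfrac23(v_k+v_j)(v_k-v_j)^\top.$$
This matrix averages to zero over $(k,j)$, so $\Xi_X(A)=O(\|A\|^2)$ for invariant $A$. Moreover, the only nonzero block of $K\,\mathbb E[c_k(v_k-v_j)^\top]$ is $\frac K{K-1}\Pi$.

Put $\lambda=\frac{2K}{9(K-1)}$. Whenever $\theta_2=1$ and $|\alpha|\le3\beta$, it follows that
$$\widehat\Gamma=\lambda\beta g_2(\widehat\Gamma_0+\mathcal E),\qquad\Gamma_0=\begin{pmatrix}0&\Pi\\-\Pi/2&0\end{pmatrix},\qquad\|\mathcal E\|=O(\|A\|+g_1/g_2).\tag{9}$$
In the $8\times8$ representation, $\widehat\Gamma_0\xi=\xi$, and all other eigenvalues are at most $1/2$.

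For an invertible $8\times8$ matrix $U$, let $\kappa(U)=\|(I-\xi\xi^\top)U\|_F/\|\xi^\top U\|$. Then $\kappa=\kappa(\Phi)$, $r=\omega^2\|\xi^\top\Phi\|^2$, and $\kappa(I)=\sqrt7$.

**Lemma B.1.** *Let $dU/du=(\widehat\Gamma_0+\mathcal E)U$, with $\|\mathcal E\|\le e_0\le1/100$ and $\kappa(U(0))\le3$. Then*
$$\kappa(U(u))\le\min\{3,\ \kappa(U(0))e^{-u/2}+32e_0\},\qquad\Big|\frac d{du}\log\|\xi^\top U\|-1\Big|\le4e_0.$$

*Proof.* Let $n_\perp$ and $n$ be the numerator and denominator of $\kappa(U)$. Then $|dn/du-n|\le e_0(n+n_\perp)$ and $dn_\perp/du\le n_\perp/2+e_0(n+n_\perp)$. Thus $d\kappa/du\le-\kappa/2+e_0(1+\kappa)^2$. This is negative near $\kappa=3$, and at most $-\kappa/2+16e_0$ for $\kappa\le3$. Both claims follow. ∎

*Proof of Lemma 5.2.* Fix $\tau_1$, and let $o(1)$ refer to $\omega\to0$. While the flow is in $\mathcal U$, we have $|\alpha'|,|\beta'|\le6$ and $\|\Gamma\|=O(\tau)$. Hence $\|\Phi^{\pm1}\|\le e^{C\tau^2}$. This proves the claim about $r$ and gives $\|A\|=o(1)$. By (5),
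$$\alpha'=(1+\theta_1)g_1+o(1),\qquad\beta'=\tfrac12(1-\theta_1)g_1+\tfrac12(1-\theta_2)g_2+o(1).$$
So $\alpha,\beta\ge-o(1)$. The correct preactivations therefore stay above $b/2$, while $\theta_2=1$ and $g_2=\frac12+o(1)$.

Next, $(2\alpha-\beta)'\ge\frac32g_1-o(1)$, and $\theta_1=0$ when $2\alpha-\beta>2b$. Integrating up to the last time at which $2\alpha-\beta\le2b$ gives $\int\theta_1g_1=O(1)$. Since $(\alpha-2\beta)'=2\theta_1g_1+o(1)$, we obtain $\alpha=2\beta+O(1)$. Consequently
$$q_1=\min\{4\alpha,\ b+\beta+2\alpha\}+o(1)=\tfrac52\alpha+O(1),$$
and $\alpha'=\Theta(e^{-5\alpha/2})$. Integration gives $\beta=\frac15\log(1+\tau)+O(1)$ and $g_1=\Theta(1/(1+\tau))$, with constants independent of $\tau_1$.

There is therefore a constant $\tau_0$ such that (9) holds on $[\tau_0,\tau_1]$ with $\|\mathcal E\|\le C/\tau\le1/100$. Apply Lemma B.1 to $U=\Phi(\tau)\Phi(\tau_0)^{-1}$ with the clock $du=\lambda\beta g_2\,d\tau$, first on $[\tau_0,\tau_1/2]$ and then on $[\tau_1/2,\tau_1]$. This gives $\kappa(U)=O(1/\tau_1)$ at $\tau_1$. The condition number of $\Phi(\tau_0)$ is $O(1)$, so $\kappa(\Phi(\tau_1))=O(1/\tau_1)$ as well. Choose $\tau_1$ large in terms of $\iota$. ∎

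## C Stage 2

*Proof of Lemma 5.3.* Consider the maximal interval starting at $\tau_1$ on which
$$r\le\iota,\qquad\kappa\le1,\qquad\beta\le\alpha\le3\beta,\qquad\beta\ge1/\iota.$$
There $\|A\|\le\|M\|\le2\iota$. Up to errors $O(\iota\beta)$, the preactivations are $\beta\pm2\alpha$ on consistent samples and $\beta$ on conflicting samples. So the correct preactivations exceed $1$, $\theta_1=0$ and $\theta_2=1$. Also $q_1\ge2\beta$ and $|q_2|=O(\iota\beta)$, which gives $g_1/g_2\le\iota$.

By (9) and Lemma B.1, $\kappa=O(\iota)$ and
$$(\log r)'=(2\lambda+O(\iota))\beta g_2.\tag{10}$$
Hence $M=r(\xi\xi^\top+O(\iota))$ and $\gamma=(\frac29+O(\iota))r$. It follows that $q_2=\beta\gamma+O(\beta r^2)$, which has the stated form.

Equation (5) becomes
$$\alpha'=(1+O(\iota))g_1+O(rg_2),\qquad\beta'=(\tfrac12+O(\iota))g_1+O(rg_2),$$
and (10) gives $\int rg_2=O(\iota)$. Put $\tilde\beta=\beta(\tau_1)+\frac12\int_{\tau_1}^\tau g_1\ge2/\iota$. Then $\beta=(1+O(\iota))\tilde\beta$ and $\alpha=(2+O(\iota))\tilde\beta$. Thus the interval can end only when $r=\iota$.

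Furthermore, $q_1=(5+O(\iota))\beta$, so $\tilde\beta'=e^{-(5+O(\iota))\tilde\beta}$. Integrating the derivatives of $e^{(5\pm C\iota)\tilde\beta}$ from $\tau_1$ gives $\beta=(\frac15+O(\iota))\log\tau$.

It remains to locate $\tau_2$. We have $(\log r)'=(\frac{2\lambda}5+O(\iota))g_2\log\tau$. For fixed $c>0$, the definition of $\tau_*$ gives
$$\frac\lambda5\int_{\tau_1}^{c\tau_*}\log\tau\,d\tau=(2c+o(1))\log(1/\omega).$$
Since $g_2\le\frac12$ and $\log r(\tau_1)=-(2+o(1))\log(1/\omega)$, we get $r\le\omega^\iota$ up to time $(1-C\iota)\tau_*$.

Conversely, while $\tau\le2\tau_*$ and $r\le\iota/\log\tau_*$, we have $g_2=\frac12-O(\iota)$. So $r$ reaches $\iota/\log\tau_*$ by time $(1+C\iota)\tau_*$. Afterwards $g_2\ge\frac12\tau_*^{-\iota}$, and $\log r$ needs to gain only $\log\log\tau_*$. This takes time $o(\tau_*)$. ∎

## D Stage 3

*Proof of Lemma 5.4.* The function $h$ is nondecreasing. Every margin $q$ has $\ell(q)\le e^{-h-b}/2$, so $e^{-q}\le2\ell(q)\le e^{-h-b}$. Also $g(q)=1-e^{-\ell(q)}\ge\ell(q)/(1+e^{-h})$.

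The heads are linear in $w=(w_+,w_-)$, so $y\langle w,\nabla_wf\rangle\ge q-b\ge h$. Therefore
$$R\dot R\ge\frac{h\mathcal L}{1+e^{-h}},\qquad\dot h\ge\frac{\dot R^2}{\mathcal L}\ge\frac{\dot R}R\cdot\frac h{1+e^{-h}}.$$
Hence $\frac d{dt}\log(R/h)\le e^{-h}\dot h$, which yields $R\le2Bh$. Now $\dot R\ge\mathcal L/(4B)$, so $-\dot{\mathcal L}\ge\mathcal L^2/(16B^2)$. Dividing by $\mathcal L^2$ or by $\mathcal L$ and integrating gives the last two claims. ∎

## E Longer Sequences

This appendix proves Lemma 6.1. Put $\varepsilon=\eta^{1/4}$ and $\Lambda=L\log(2K)\log(1/\eta)/\omega$. The notation $O^*$ hides a factor $\Lambda^C$, with $C$ independent of $C_0$. For large $C_0$, each $O^*(\varepsilon)$ term below is smaller than $L^{-10}$.

With integrals starting at time zero, define
$$\rho=\mathbb E[g_XS],\qquad\zeta=\mathbb E[g_X(1-\theta_X)],\qquad Z=\int\zeta\,d\tau,\qquad u=\nu\int\bar g\,d\tau,$$
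$$V=\gamma/\nu,\qquad\hat\alpha=\alpha+\beta\tilde\gamma/2,\qquad Y(\tau)=Z(\tau)+\sup_{[0,\tau]}(|\beta|+|V|).$$
Let $\tau_2$ be the first time at which $Y=Y_*$, $u=\Lambda^2$, $|\hat\alpha|=1$, $\|A\|=1$, or the flow leaves $\mathcal U$. We work before $\tau_2$ and show that the first event is the one that occurs.

### E.1 A Linear System for $\beta$ and $\gamma$

We have $Y=O^*(\varepsilon^{-1})$, $|\alpha|\le1+|\beta|\|A\|$ and $\int\bar g=O^*(\varepsilon^{-2})$. By (6), $\|A'\|=O^*(\varepsilon^3\bar g)$. Hence $\|A\|=O^*(\varepsilon)\le\omega^2$ and $\alpha=O^*(1)$. In particular, $\|A\|=1$ does not occur.

The square root is $1/(2\omega^2)$-Lipschitz on matrices that are $\succeq\omega^4I$. So (6) gives $\|P-\omega^2I\|=O^*(\varepsilon^2)$ and $\|P^o\|=O^*(\varepsilon\|A^o\|)$, and likewise for $Q$. Write
$$\Gamma=K\,\mathbb E\,g_X\big(\beta\nabla\Psi_X+\alpha\nabla\Xi_X+(1-\theta_X)\nabla_AH(DX)\big).$$
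Equations (5)–(8) now give
$$\begin{aligned}
\alpha'&=\mathbb E[g_X(1+\theta_X)S]+O^*(\varepsilon\bar g),\\
\beta'&=\gamma\bar g+\tilde\gamma\rho+\zeta+O^*(\varepsilon\|A^o\|\bar g+\varepsilon\zeta),\\
(A^o)'&=2\eta\omega^2\beta K\,\mathbb E[g_XG_X]+O^*(\mathsf e),
\end{aligned}\tag{11}$$
where $\mathsf e=\eta(\varepsilon|\beta|+\|A^o\|)\bar g+\varepsilon^3\zeta$.

The nonzero block of $K\,\mathbb E[g_Xc_kz_X^\top]$ has diagonal entries $\bar g$ and off-diagonal entries $(\rho-\bar g)/(K-1)$. Substituting into (2) gives
$$\gamma'=\nu^2\beta(\bar g-\rho/K)+O^*(\mathsf e).\tag{12}$$

Integrating the last line of (11) gives $\int\|(A^o)'\|=O^*(\varepsilon^2)(Y+\sup\|A^o\|)$. So $A^o$ has total variation $O^*(\varepsilon^2Y)$. The second line then shows that $\beta$ has total variation $O^*(Y)$.

The first line says $\alpha'=2\rho+O^*(\zeta+\varepsilon\bar g)$, so $|\int\rho|=O^*(\varepsilon^{-1})$. Integration by parts therefore bounds both $\int\tilde\gamma\rho$ and $\nu\int\beta\rho$ by $O^*(\varepsilon Y)$. Integrating (11) and (12), we arrive at
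$$\beta=Z+\int V\,du+e_1,\qquad V=\int\beta\,du+e_2,\qquad|e_1|+|e_2|\le\iota Y,\tag{13}$$
where now $\iota=O^*(\varepsilon)$. The error is proportional to $Y$, however small $Y$ is.

Let $\Sigma=\beta+V$ and $J=Z+\int|\Sigma|\,du$. The function $F=\int(\beta-V)\,du$ solves $dF/du=Z-F+e_1-e_2$. As $Z$ and $Y$ are nondecreasing, $-\iota Y\le F\le Z+\iota Y$. Thus
$$-2\iota Y\le\beta-V\le Z+2\iota Y.$$
Also $|\Sigma|\le J+\iota Y$. Since $|\beta|+|V|=\max\{|\Sigma|,|\beta-V|\}$, we get $Y\le3J$.

Adding the equations in (13) now gives $\Sigma\ge(1-3\iota)J-2\int\Sigma_-\,du$, where $\Sigma_-$ is the negative part. So $\Sigma_-\le2\int\Sigma_-\,du$, and Grönwall's inequality gives $\Sigma_-=0$. Therefore $|\Sigma-J|\le3\iota J$, and
$$Y\le3J,\qquad\beta\ge J/3,\qquad V\ge(J-Z)/2-5\iota J,\qquad dJ\ge\tfrac12J\,du.\tag{14}$$
In particular, $\beta\ge0$ and $\mu:=\beta\gamma\ge-O^*(\varepsilon)$.

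### E.2 The Correct Head Stays Active

The expansions in Appendix A.3 give
$$\begin{aligned}
H(X)+1&=(1+\beta)(1+O^*(\varepsilon))+\hat\alpha S,\\
H(DX)+1&=(1+\beta)(1+O^*(\varepsilon))-\hat\alpha S,\\
q_X+d_X&=\mu+2\hat\alpha S+O^*(\varepsilon),
\end{aligned}\tag{15}$$
where $d_X$ is the negative part of $H(DX)+1$. Since $(\beta\tilde\gamma)'=O^*(\varepsilon\bar g)$, the first line of (11) also holds for $\hat\alpha'$.

Let $\varphi(a)=\mathbb E[g(2aS)S]=\frac12(1-\mathbb E[S\tanh aS])$ and $\underline a=\frac1N+\frac1{10N^2}$. Put $\bar a=\frac12$ if $N=3$, and $\bar a=(N-\frac32)^{-1}$ otherwise. Then $\bar aN\le1.6$ and $\bar a(N-2)\le1-\frac1{2N}$.

**Lemma E.1.** *We have $\varphi(a)\ge\frac1{20N}$ on $[0,\underline a]$, and $\varphi(\bar a)\le-\frac1{40N}$.*

*Proof.* The variable $|S|$ is distributed as the absolute value of a sum of $N$ independent signs. So $\mathbb ES^2=N$ and $\mathbb ES^4=3N^2-2N$. From $\tanh x\le x-x^3/5$ on $[0,1]$ we get $\varphi(1/N)\ge\frac1{10N}$. The first claim follows because $-N/2\le\varphi'\le0$.

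For the second claim, $\tanh x\ge x/(1+x^2/3)$ for $x\ge0$, so Jensen's inequality gives
$$\mathbb E[S\tanh aS]\ge\frac{aN}{1+a^2(N-2/3)}.$$
For $N\ge4$ and $a=\bar a$, the denominator is at most $2$. The numerator exceeds it by $\bar a^2(N/2-19/12)\ge\frac1{10N}$. For $N=3$, the expectation equals $\frac34(\tanh\frac12+\tanh\frac32)>1.02$. ∎

We claim that $0\le\hat\alpha\le\bar a$. If $|\hat\alpha|\le\varepsilon$, then (15) gives $\theta_X=1$ and $g_X=(1+O^*(\varepsilon))\bar g$ on all samples. Since $\mathbb ES=1$, we get $\hat\alpha'>0$.

Now suppose $|\hat\alpha-\bar a|\le\varepsilon$. Either $|S|\le N-2$ or $S=N$. In the first case, $\theta_X=1$ and $d_X=0$. In the second, $d_X<\log2$, and $\theta_X=0$ whenever $d_X>0$. Thus $(1+\theta_X)g_X\le2g(q_X+d_X)$ in the second case. With $\tilde g=g(\max\{\mu,0\}+2\bar aS)$, we obtain
$$\hat\alpha'\le2\,\mathbb E[\tilde gS]+O^*(\varepsilon)\,\mathbb E\tilde g.$$
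The ratio $\tilde g/g(2\bar aS)$ is nonincreasing in $S$. Reweighting by it cannot increase the mean of $S$, so
$$\frac{\mathbb E[\tilde gS]}{\mathbb E\tilde g}\le\frac{\varphi(\bar a)}{\mathbb E\,g(2\bar aS)}\le-\frac1{40N}.$$
Hence $\hat\alpha'<0$, which proves the claim.

By (15), the correct preactivations are now at least $1/(3L)$, and
$$\mu-3\le q_X\le\mu+3.5.\tag{16}$$
So the flow does not leave $\mathcal U$, and $|\hat\alpha|=1$ does not occur. Also, only samples with $S=N$ can have $\theta_X<1$ or $d_X>0$.

### E.3 Growth of the Correspondence

Let $\tau_1=100N$. We claim that if $\tau_2>\tau_1$, then $Y(\tau_1)>e^{-C_1L}$ for a large constant $C_1$.

Suppose not. On $[0,\tau_1]$ we then have $\beta\le\frac1{20N}$, $\mu=O^*(\varepsilon)$ and $q_X\le4$. Let $\mathcal B$ be the set of times in this interval with $\hat\alpha\ge\underline a$.

On $\mathcal B$, (15) shows that the wrong head is inactive whenever $S=N$. So $\zeta\ge2^{-N}g(4)$ there. As $Z\le Y$, the set $\mathcal B$ has measure at most $1/N$. Off $\mathcal B$,
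$$\rho\ge\mathbb E[g(q_X+d_X)S]\ge\varphi(\hat\alpha)-O^*(\varepsilon)\ge\frac1{25N}.$$
At all times $\rho\ge-N$ and $\hat\alpha'=2\rho-N\zeta+O^*(\varepsilon)$. Hence
$$\hat\alpha(\tau_1)\ge\frac{2(100N-1)}{25N}-3>\bar a,$$
a contradiction.

Since $u(\tau_1)\le1$, (14) gives $3Y_*\ge J\ge\frac13e^{-C_1L}e^{(u-1)/2}$ after $\tau_1$. Thus, whether or not $\tau_2>\tau_1$, we have $u=O(L+\log(1/\eta))<\Lambda^2$ throughout. By (16), $\bar g$ is bounded away from zero, so $\tau_2$ is finite. The only remaining possibility is $Y(\tau_2)=Y_*$.

Finally, once $J\ge3$ we have $\beta\ge1$. Then (15) shows that every head is active, so $\zeta=0$. Hence $Z\le3$. At $\tau_2$, (14) therefore gives $\beta,V\ge J/3\ge Y_*/9$. Together with (16), this proves Lemma 6.1. ∎

## F Handling Finite Width

*Proof of Theorem 4.3.* Take polar decompositions $W_\pm(0)=U_\pm M_\pm(0)^{1/2}$. The *reference solution* started from $\omega U_\pm$ follows the infinite-width flow. Let $\Delta$ be the difference between an actual solution and the reference, in the coordinates $\vartheta$.

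By Bernstein's inequality, with probability at least $1-\delta$, all entries of $M_\pm(0)/\omega^2-I$ are $O(\sqrt{\log(2K/\delta)/m})$. On this event,
$$\|\Delta(0)\|\le CK\sqrt{\log(2K/\delta)/(\eta m)}.\tag{17}$$

Let $T_3=2K\tau_3$ be the first time from $T_2$ on at which the reference has $h\ge3$ for $\pi=(2K)^{1-L}$. In case (b), $T_3=T_2$. Along the reference, let $\mathsf w=\max\{|\alpha|,|\beta|\}$, let $\mathsf r\ge\omega$ be the largest column norm of $W$, and put
$$\mathsf h=\sqrt\eta\,\mathsf r+\eta(1+\mathsf w)(1+\mathsf r^2).$$

Within distance $\omega$ of the reference, each head is $CL(1+(1+\mathsf w)\mathsf r)$-Lipschitz. Its second derivative in direction $\Delta$ is at most $CL\mathsf h\|\Delta_X\|^2$ in absolute value. Here $\Delta_X$ keeps only the coordinates and columns of the signals present in $X$.

Consider such a ball that lies in $\mathcal U$ and on which margins differ from their reference values by at most $1$. There we may take $\mathsf Q_X[\Delta]=CL\mathsf hg_X\|\Delta_X\|^2$ in (4). By (8),
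$$\|\Delta\|'\le CL^2\bar g\,\mathsf h\,\|\Delta\|.\tag{18}$$

**Case (b).** By (6) and Lemma 6.1, $\mathsf r\le2\omega$ and $\mathsf h=O(L\nu)$. So $\int_0^{\tau_3}\bar g\mathsf h=O(L^2\log(1/\eta))$.

**Case (a).** Up to $\tau_2$, we have $\mathsf r\le1$, and (10) gives $\int\bar g\mathsf h=O(\log(1/\omega))$. If $\tau_3>\tau_2$, then $\mathcal L\ge1/(CK^2)$ on $[\tau_2,\tau_3]$. Lemma 5.4 with $\pi=1/2$ then bounds both $\mathsf w$ and $\int\bar g\,d\tau$ on this interval by $O(\log2K)$.

To bound $\mathsf r$, note that $\langle\nabla_AH,A\rangle$ is a sum of three covariances between values and scores under softmax distributions. A score lying $x$ below the maximum has probability at most $e^{-x}$. Hence $|\langle\nabla_AH,A\rangle|=O(\mathsf w)$, and
$$(\|W\|_F^2)'=4\langle\Gamma,A\rangle=O(K\mathsf w\bar g).$$
By symmetry $K\mathsf r^2\le\|W\|_F^2$, so $\mathsf r^2=O(\log^22K)$. Thus $\int_{\tau_2}^{\tau_3}\bar g\mathsf h=O(\log^42K)$.

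**Conclusion.** For a large constant $C'$, let $\mathcal A=\omega^{-C'}e^{C'\log^42K}$ in case (a), and $\mathcal A=\eta^{-C'L^4}$ in case (b). The correct preactivations of the reference are at least $\min\{b/2,1/(3L)\}$. So balls of radius $1/\mathcal A$ meet the requirements of (18) up to $T_3$, and (18) amplifies $\|\Delta\|$ by at most $\mathcal A$.

The width assumption and (17) give $\|\Delta(0)\|<\mathcal A^{-2}$. Hence $\|\Delta\|<1/\mathcal A$ up to $T_3$. During this period, the actual loss is at most $e$ times the reference loss.

At $T_3$, the actual values of $h$ and $R$ differ from the reference values by at most $1$. Lemma 5.4 with $\pi=(2K)^{1-L}$ therefore applies to the actual solution. In case (b), $B^2=O(K/\nu)$. In case (a), $B^2=O(K\log^22K)$, because changing $\pi$ from $1/2$ shifts $h$ by $O(\log2K)$.

Finally, for $T\le T_3<t$,
$$(t-T)\mathcal L(t)\le(T_3-T)\mathcal L(T_3)+16B^2.$$
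Taking $T=T_2$ in case (a) and $T=0$ in case (b) gives the stated bounds. ∎
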